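# A Short Proof that Grouping Reconstructs Multicast Loss Trees

Claude

*Autonomous unpublished manuscript*

Abstract—**Duffield, Horowitz, Lo Presti and Towsley proved that their grouping algorithm DLT recovers a logical multicast tree and its link loss rates from the exact distribution of losses at the receivers, provided that links drop packets independently with probabilities strictly between 0 and 1. We give a short, self-contained proof of this theorem for the same algorithm, with arbitrary branching ratios and arbitrary tie-breaking. The proof compares two copies of one linear recursion. Under the same assumptions, and with independent probes, it also gives consistency of their empirical grouping classifiers for sufficiently small positive thresholds.**

Keywords: Network Tomography, Multicast, Loss Trees, Identifiability, Hierarchical Clustering.

## I. Introduction

### A. Motivation.

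Receivers of a multicast probe tend to lose it together when their paths from the source overlap. The central theorem of Duffield, Horowitz, Lo Presti and Towsley [4, Theorem 2] turns this into an exact reconstruction. For a logical tree with independent link losses of probability strictly between 0 and 1, the algorithm DLT recovers both the topology and the loss rates from the receiver probabilities. In particular, such trees are identifiable. The consistency results of [4] are built on this theorem.

DLT scores a set $U$ of nodes by a root $B(U)$ of a polynomial of degree $|U|-1$. The proof in [4] analyzes this root through a concavity lemma and imports its value on sibling sets from [2]. It then shows by contradiction that adjoining a non-sibling raises the root. Finally, it develops a lemma on "strata" and uses these results to exclude four ways in which the algorithm could fail.

### B. Contribution.

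We prove the whole theorem without ordering the roots of different polynomials. On sets of more than two nodes, DLT only asks whether a root it already has *remains* a root when a node $u$ is adjoined. Adjoining $u$ transforms the two sides of the defining equation by the maps

$$
x\mapsto \gamma(u)+\Big(1-\frac{\gamma(u)}{b}\Big)x
\qquad\text{and}\qquad
x\mapsto \gamma(u)+\Big(1-\frac{\gamma(u)}{A(w)}\Big)x .
$$

Here $b$ is the unknown, $\gamma(u)$ is the probability of reception at or below $u$, and $A(w)$ is the probability of reaching the node $w$ at which $u$ branches away from the group. Equality of the two sides therefore survives exactly when $b=A(w)$.

This one observation evaluates the score of a pair, accepts every sibling and rejects every non-sibling. The first map also shows, without differentiation, that the score is well defined. A direct induction then replaces the strata lemma and the case analysis. No result from the literature on tomography or tree metrics is assumed.

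Section II sets up the model, and Section III states the main theorem. Section IV gives consequences for measured data. It also shows by example that the threshold range stated in [4, Theorem 6] is too large for one classifier, GLT; the main theorem is unaffected. Section V concludes, and the proofs are in Section VI.

### C. Other Related Work.

Grouping receivers by shared loss was proposed for binary trees by Ratnasamy and McCanne [6]. The equation for $B$ and the uniqueness of its root come from Cáceres et al. [2]. An equation of the same form is classical in capture–recapture estimation [3].

The closest later treatment we know is that of Ni and Tatikonda [5]. They convert pairwise receiver probabilities into an additive tree metric, from which identifiability follows by Buneman's theorem. They also analyze a rooted neighbor-joining algorithm. That algorithm updates pairwise distances by averaging and, on general trees, takes an estimate of the minimum link length as input. Its analysis does not address the polynomial test in DLT. Our induction follows the standard pattern for agglomerative methods, as in [5, Lemma 1]. Bowden and Veitch [1] study identifiability when links are dependent, again with a different algorithm.

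The probabilistic identity (4) below is known. It amounts to pooling subtrees into two groups, as in [4, eq. (35)] and Zhu [7, Section V-D]. In [4] it is one step in a chain of inequalities between roots. What we add is its use alongside the recursion (3) to decide the test in DLT directly. The simplification thus concerns the correctness of DLT, of which identifiability is an immediate consequence.

## II. Loss Trees and the Grouping Equation

### A. Tree Model.

A logical multicast tree $\mathcal T$ is a finite rooted tree whose root $0$ has one child and whose other non-leaf nodes, the *branch nodes*, have at least two. The leaves form the set $R$ of receivers. We write $f(k)$ for the parent of $k$, $d(k)$ for its set of children, and $a(j,k)$ for the nearest common ancestor of $j$ and $k$. Link $k$ joins $f(k)$ to $k$. It is *internal* if both ends are branch nodes.

Distinct non-root nodes have distinct sets of receivers at or below them, so we name each such node by that set. A *family* is a nonempty collection of pairwise disjoint nonempty subsets of $R$. Thus non-root nodes form a family when none of them lies below another.

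### B. Loss Model.

For each probe, link $k$ is open with probability $\alpha_k$, independently of the other links. The probe reaches a node when all links on the path from $0$ to that node are open. The pair $(\mathcal T,\alpha)$ is a *loss tree*, and it is *canonical* if $0<\alpha_k<1$ on every link. By convention $\alpha_0=1$.

Let $A(k)$ be the probability of reaching $k$. Then $A(0)=1$ and $A(k)=\alpha_kA(f(k))$. In a canonical loss tree, $A$ therefore decreases strictly along every link.

For $S\subseteq R$, let $\gamma(S)$ be the probability of reaching at least one receiver in $S$. This defines $\gamma(k)$ for non-root nodes, and $\gamma(k)=A(k)$ at a leaf. For a family $U$, we write $\gamma(U)$ for the value of $\gamma$ on the union of its members.

### C. The Grouping Equation.

For a family $U$ and $b>0$, put

$$
F_U(b)=b\Big(1-\prod_{k\in U}\big(1-\gamma(k)/b\big)\Big). \tag{1}
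$$

The equation $1-\gamma(U)/b=\prod_{k\in U}(1-\gamma(k)/b)$ used in [4] is then

$$
F_U(b)=\gamma(U). \tag{2}
$$

## III. Deterministic Reconstruction by Grouping

The following proposition defines the score and gives the two facts about it that the algorithm needs.

**Proposition 1:** Consider a loss tree with $\alpha_k>0$ on all links and $\alpha_k<1$ on links ending at leaves.

(i) For every family $U$ with $|U|\ge2$, the function $F_U$ is strictly increasing on $[\gamma(U),\infty)$, and (2) has exactly one solution $B(U)>\gamma(U)$.

(ii) Let $U'=U\cup\{u\}$ be a family of nodes, with $U\neq\emptyset$ and $u\notin U$. Suppose that $a(k,u)$ is the same node $w$ for all $k\in U$. If $|U|=1$, then $B(U')=A(w)$. If $|U|\geq 2$, then

$$
B(U')=B(U)\iff B(U)=A(w).
$$

Figure 1 gives the algorithm of [4, Fig. 2], with each new node named by its receiver set. The set $R'$ holds the nodes still waiting for a parent.

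> *Input:* $R$ and the probabilities $\gamma(S)$, $S\subseteq R$.
>
> 1. Let $R'$ be the family of single receivers. Set $A'(j):=\gamma(j)$ for $j\in R'$.
> 2. **While** $|R'|>1$, perform steps 3–5.
> 3. Choose a pair $U\subseteq R'$ with least $B(U)$.
> 4. **While** some $u\in R'\setminus U$ has $B(U\cup\{u\})=B(U)$, add such a $u$ to $U$.
> 5. Create the node $k:=\bigcup_{j\in U}j$ and set $A'(k):=B(U)$. For each $j\in U$, create the link $(k,j)$ with $\alpha'_j:=A'(j)/A'(k)$. In $R'$, replace the members of $U$ by $k$.
> 6. Link the root $0$ to the remaining node $k\in R'$. Set $\alpha'_k:=A'(k)$ and $\alpha'_0:=1$.
>
> *Output:* the tree so constructed, with link probabilities $\alpha'$.

Fig. 1. The algorithm DLT.

**Theorem 1** ([4, Theorem 2])**:**

(i) Given the receiver probabilities of a canonical loss tree $(\mathcal T,\alpha)$, every run of DLT outputs $(\mathcal T,\alpha)$.

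(ii) Two canonical loss trees with the same receiver set and the same distribution of receiver outcomes are equal.

The binary algorithm DBLT is DLT without step 4. The pruning operation TP$(\varepsilon)$ contracts each internal link whose loss rate $1-\alpha_k$ is at most $\varepsilon$, and keeps the probabilities on the other links. The induction that proves Theorem 1 also gives the following.

**Theorem 2** ([4, Theorem 3])**:** Given the receiver probabilities of a canonical loss tree $(\mathcal T,\alpha)$, every run of DBLT followed by TP$(0)$ outputs $(\mathcal T,\alpha)$.

## IV. Inference from Measured Leaf Probabilities

### A. Convergence of the Grouping Classifiers.

Send $n$ independent probes, and let $\widehat\gamma(S)$ be the fraction that reach some receiver in $S$. Define $\widehat B$ from $\widehat\gamma$ as $B$ was defined from $\gamma$. Almost surely $\widehat B$ is well defined for all large $n$, as we show below, so conventions for the other cases do not matter.

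The grouping classifiers of [4] use $\widehat\gamma$ and $\widehat B$ in Figure 1. They differ in how they treat the pair $U_0$ chosen in step 3.

- BLT omits step 4. BLTP$(\varepsilon)$ is BLT followed by TP$(\varepsilon)$.
- BLTC$(\varepsilon)$ forms a graph on $R'$, joining $j$ and $k$ when $(1-\varepsilon)\widehat B(\{j,k\})<\widehat B(U_0)$. It takes $U$ to be the connected component containing $U_0$.
- GLT$(\varepsilon)$ replaces the test in step 4 by $(1-\varepsilon)\widehat B(U\cup\{u\})<\widehat B(U_0)$.

**Theorem 3:** Let $(\mathcal T,\alpha)$ be canonical and let the probes be independent. Let $\varepsilon_*$ be the least loss rate of an internal link, or $1$ if there is no such link. Each of the following classifiers almost surely outputs the topology $\mathcal T$ for all sufficiently large $n$:

(i) BLT, if $\mathcal T$ is binary;

(ii) BLTP$(\varepsilon)$ and BLTC$(\varepsilon)$, for any fixed $0<\varepsilon<\varepsilon_*$;

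(iii) GLT$(\varepsilon)$, for any fixed $0<\varepsilon<\varepsilon_0$, where $\varepsilon_0>0$ depends on $(\mathcal T,\alpha)$.

### B. The Threshold for GLT.

Parts (i) and (ii) are the corresponding assertions of [4, Theorems 5 and 6]. The latter theorem also states the range $0<\varepsilon<\varepsilon_*$ for GLT, but this can fail.

Let the child of the root have as its children a receiver $z$ and a branch node $v$, and let $v$ have as its children two receivers $x,y$. Put $\alpha_k=1/2$ on all links, so that $\varepsilon_*=1/2$. The unique minimizing pair is $\{x,y\}$, with score $A(v)=1/4$. Also

$$
\gamma(x)=\gamma(y)=\tfrac18,\qquad \gamma(z)=\tfrac14,\qquad \gamma(\{x,y,z\})=\tfrac{11}{32}.
$$

For the triple, (2) becomes $40b^2-20b+1=0$. Hence $B(\{x,y,z\})=(5+\sqrt{15})/20<0.444$. Since $0.55\times0.444<1/4$ and $\widehat B\to B$, the classifier GLT$(0.45)$ almost surely makes all three receivers siblings for all large $n$.

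## V. Summary and Conclusions

For canonical loss trees, DLT builds the branch nodes in order of nondecreasing $A$. It finds their children because its equality test succeeds exactly when a candidate branches away from the group at the group's own parent. Both facts follow by comparing the recursions (3) and (4) below. Since the argument allows every choice among ties, it passes directly to the empirical grouping classifiers in the ranges given in Theorem 3. We have not revisited the likelihood and Bayesian classifiers of [4], its results for larger thresholds, or its error asymptotics.

## VI. Proofs of the Theorems

The first two proofs below form the complete proof of the main theorem.

**Proof of Proposition 1:** By (1), $F_{\{k\}}$ is the constant $\gamma(k)>0$, and adjoining a member $u$ to a family gives

$$
F_{U\cup\{u\}}(b)=\gamma(u)+\Big(1-\frac{\gamma(u)}{b}\Big)F_U(b). \tag{3}
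$$

(i) Each receiver has positive probability of being the only one reached, and with positive probability all are reached. Hence $\max_{k\in U}\gamma(k)<\gamma(U)<\sum_{k\in U}\gamma(k)$.

On $b\ge\gamma(U)$, the factors $1-\gamma(k)/b$ are therefore positive and strictly increasing. Building $U$ one member at a time in (3) shows that $F_U$ increases strictly there, with limit $\sum_{k\in U}\gamma(k)>\gamma(U)$. At $b=\gamma(U)$, (1) gives $F_U(b)<\gamma(U)$. By continuity, $F_U$ takes the value $\gamma(U)$ exactly once on $(\gamma(U),\infty)$.

(ii) The paths from $w$ to the receivers in $u$ share no link with the paths from $w$ to the receivers in the members of $U$. Given that the probe reaches $w$, reception in $u$ and reception in $U$ are thus independent, with probabilities $\gamma(u)/A(w)$ and $\gamma(U)/A(w)$. The unconditional probability that both occur is $\gamma(u)\gamma(U)/A(w)$, so

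$$
\gamma(U')=\gamma(u)+\Big(1-\frac{\gamma(u)}{A(w)}\Big)\gamma(U). \tag{4}
$$

If $b>0$ solves (2) for $U$, then subtracting (4) from (3) gives

$$
F_{U'}(b)-\gamma(U')=\gamma(u)\gamma(U)\Big(\frac1{A(w)}-\frac1b\Big). \tag{5}
$$

So such a $b$ solves (2) for $U'$ exactly when $b=A(w)$. Moreover $A(w)>\gamma(U')$, because the probe can reach $w$ and yet reach no receiver. Hence $b=B(U')$ if and only if $b=A(w)$.

If $|U|=1$, every $b>0$ solves (2) for $U$, and we take $b=A(w)$. If $|U|\ge2$, we take $b=B(U)$. ∎

**Proof of Theorem 1:** (i) We show that the following holds at each visit to step 2.

> $R'$ is the leaf set of a subtree $\mathcal T'$ of $\mathcal T$, rooted at $0$, whose non-leaf nodes keep all their children. The links built so far are those of $\mathcal T$ outside $\mathcal T'$, with their true probabilities, and $A'=A$ on $R'$.

Initially this holds with $\mathcal T'=\mathcal T$. Suppose that it holds and that $|R'|>1$.

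*Step 3.* As $\{j,k\}$ ranges over the pairs in $R'$, the node $a(j,k)$ ranges over all branch nodes of $\mathcal T'$. By Proposition 1(ii), $B(\{j,k\})=A(a(j,k))$. So the nearest common ancestor $v$ of the chosen pair minimizes $A$ among these branch nodes. No child of $v$ is a branch node of $\mathcal T'$, since it would have a smaller value of $A$. Thus

$$
U\subseteq d(v)\subseteq R',\qquad B(U)=A(v). \tag{6}
$$

*Step 4.* Given (6) and $u\in R'\setminus U$, the node $w=a(k,u)$ is the same for all $k\in U$. It is $v$ if $u\in d(v)$, and a proper ancestor of $v$ otherwise. By Proposition 1(ii), $u$ passes the test exactly when $A(w)=A(v)$, that is, exactly when $u\in d(v)$. Each addition preserves (6), so the step ends with $U=d(v)$.

*Step 5.* This creates $v$, with $A'(v)=A(v)$, and the links to its children, with $\alpha'_j=A(j)/A(v)=\alpha_j$. Deleting $d(v)$ from $\mathcal T'$ restores the invariant.

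Each pass reduces $|R'|$. When $|R'|=1$, the tree $\mathcal T'$ has no branch node and so is a single link $(0,k)$. Step 6 supplies this link, with $\alpha'_k=A(k)=\alpha_k$.

(ii) The two loss trees give DLT the same input. By (i), the output of any one run equals both. ∎

**Proof of Theorem 2:** We repeat the induction, allowing lossless internal links to be inserted into $\mathcal T$ as we go. Proposition 1 still applies to such trees. We add to the invariant that $\alpha_k<1$ at every branch node $k$ of $\mathcal T'$. This suffices for the analysis of step 3, so (6) holds for the chosen pair $U$.

If $U=d(v)$, step 5 proceeds as before. Otherwise, give $v$ a new child $v'$ with $\alpha_{v'}=1$, and move the two members of $U$ under $v'$, keeping their link probabilities. The node $v$ still has at least two children, $\gamma$ is unchanged, and $A(v')=A(v)=B(U)$. Step 5 now builds $v'$ and the links to its children correctly. Since $v'$ becomes a leaf of $\mathcal T'$, the invariant is preserved.

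The output is therefore the original loss tree with lossless internal links inserted. TP$(0)$ contracts exactly these links. ∎

**Proof of Theorem 3:** By the strong law of large numbers, we may work on the event that $\widehat\gamma\to\gamma$. Fix a family $U$ with $|U|\ge2$. The proof of Proposition 1(i) used only the inequalities $0<\gamma(k)<\gamma(U)<\sum_{j\in U}\gamma(j)$ for $k\in U$. These eventually hold for $\widehat\gamma$, so $\widehat B(U)$ is eventually defined.

For any $\gamma(U)<b_1<B(U)<b_2$, we have $F_U(b_1)<\gamma(U)<F_U(b_2)$. The empirical versions of these inequalities eventually hold too, and force $b_1<\widehat B(U)<b_2$. Hence $\widehat B(U)\to B(U)$. There are finitely many families, so for all large $n$, a pair minimizing $\widehat B$ within any $R'$ also minimizes $B$ there.

*BLT and BLTP.* For large $n$, every run of BLT thus makes the groupings of some run of DBLT. Its link estimates differ from those of that run by $o(1)$, uniformly over the finitely many possible runs. If $\mathcal T$ is binary, no link is inserted in the proof of Theorem 2, which gives (i). In general, the estimated loss rates are eventually below $\varepsilon$ on the inserted links and above $\varepsilon$ on the original internal links. So TP$(\varepsilon)$ returns $\mathcal T$.

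For BLTC and GLT we follow the induction of Theorem 1, tracking only the topology. For large $n$, the pair $U_0$ satisfies (6). It remains to show that the group formed is $d(v)$.

*BLTC.* Pairs within $d(v)$ have score $A(v)$, so they are eventually joined. If $j\in d(v)$ and $k\in R'\setminus d(v)$, then link $v$ is internal and

$$
B(\{j,k\})\ge A(f(v))=A(v)/\alpha_v>A(v)/(1-\varepsilon).
$$

Such pairs are eventually not joined. The component containing $U_0$ is therefore $d(v)$, which completes (ii).

*GLT.* Let $U_0\subseteq U\subseteq d(v)$ and $u\in R'\setminus U$. The proof of Theorem 1 gives $B(U)=A(v)$. If $u\in d(v)$, it also gives $B(U\cup\{u\})=A(v)$, so $u$ eventually passes the test.

If $u\notin d(v)$, then $A(w)>A(v)$, and (5) is negative at $b=A(v)$. By Proposition 1(i), this forces $A(v)<B(U\cup\{u\})$. Let $\varepsilon_0$ be the least of the finitely many positive numbers $1-A(v)/B(U\cup\{u\})$ that arise in this way over all runs of DLT, or $1$ if there are none. For $0<\varepsilon<\varepsilon_0$, every such $u$ eventually fails the test. The group formed is again $d(v)$, which proves (iii). ∎
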